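\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pg}{\hat{g}}
\newcommand{\pst}{\hat{\tau}}

\title{A Short Proof of the Conformal Early Stopping Guarantee\\ in Mixed Integer Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixed-integer solver can be stopped as soon as a learned estimate of its optimality gap reaches a threshold.
The main theorem of Clarke and Stellato (2026) states that the supremum of the thresholds that work on $n$ of $c$ calibration instances works on a new instance with probability at least $n/(c+1)$.
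We give a one-paragraph proof that picks the smallest set in a finite nested family, and uses no scores, order statistics, tie-breaking or auxiliary threshold.
The statement as printed lacks a hypothesis, without which its success probability can be zero.
Our proof covers exactly the distributions and predictors for which the statement is true, and it gives the same bound for all others once the stopping inequality is made strict.
\end{abstract}

\section{Introduction}
Branch-and-bound~\citep{land} has two jobs: to find a good solution, and to certify it.
When similar problems are solved repeatedly, a statistical guarantee can stand in for the certificate.
\citet{cs} obtain such a guarantee by predicting the optimality gap during the solve and calibrating a stopping threshold $\kappa$ on $c$ solved instances.
Their main result, Theorem~4.1, bounds from below the probability that stopping at $\kappa$ returns a near-optimal solution.

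Their proof converts each solver trajectory into a number, using a rolling minimum and generalized inverses.
It then identifies $\kappa$ with an order statistic, proves a rank lemma with random tie-breaking, and converts back.
The conversion is delicate because $\kappa$ is a supremum that need not be attained.
In fact one of its steps can fail, and the printed theorem can fail with it (Example~\ref{ex:counter}).

In this paper we look instead at the set of instances on which a given threshold works.
These sets are nested, and there are finitely many of them.
Among those with at least $n$ elements there is therefore a smallest, and the guarantee follows by asking whether the new instance belongs to it.
With no regularity assumption, this proves the bound simultaneously for all thresholds below $\kappa$.
It proves the bound at $\kappa$ itself whenever the probability of success is left-continuous in the threshold.
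That condition is necessary (Theorem~\ref{thm:necessary}), so imposing it loses nothing.

\section{Related works}

\subsection{Calibrated early stopping}
The problem, the stopping rule and the threshold studied here are those of \citet{cs}.
Stopping rules with finite-sample guarantees have also been developed for time-series classification~\citep{ringel}, early-exit networks~\citep{jazbec} and reasoning models~\citep{xie}.
\citet{xie} stop when a statistic strictly crosses a conformal quantile, and the repair in Section~\ref{sec:strict} uses the same convention.

\subsection{Proofs of conformal validity}
The classical proof of conformal validity ranks a test score among calibration scores~\citep{papadopoulos,vovk}.
\citet{gupta} start from nested prediction sets and reduce to this argument by extracting a score.
Ties can be handled without randomization by counting exceptional points deterministically, as in \citet{harrison} and \citet{barber}.
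\citet[Lemma~3.1]{bai} state the general equivalence between validity and deterministic leave-one-out bounds.

The closest earlier argument, and the shortest we know for a threshold defined as a supremum, is that of conformal risk control~\citep[Theorem~1]{crc}; see also \citet{ang26} and \citet{feldman}.
It compares the calibrated threshold with a second threshold computed from the calibration and test points together.
One-sided continuity of every loss curve ensures that the second threshold is feasible.

Pooling the test point with the calibration points and averaging by symmetry are ideas we take from this literature.
Our change is to optimize over a finite family of index sets instead of over thresholds, so that the optimum is always attained.

\section{Early stopping in parametric optimization}
This section recalls the model of \citet{cs} and isolates the one property of it that the proof uses.

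\subsection{Gaps and stopping times}
An instance is a parameter $\theta$ drawn from a distribution $\Q$.
It specifies a minimization problem with optimal value $z^\star(\theta)\ne0$.
At time $t\ge0$ the solver has bounds $L_\theta(t)\le z^\star(\theta)\le U_\theta(t)$, whose difference tends to zero.
Here $U_\theta(t)$ is the value of the best solution found so far, or $\infty$ if there is none.
The true gap
\[
  g_\theta(t)=\frac{U_\theta(t)-z^\star(\theta)}{|z^\star(\theta)|}
\]
is thus nonincreasing, with limit $g_\theta(\infty)=0$.

Fix a tolerance $\epsilon>0$ and a predictor $\pg_\theta(t)\in[0,\infty]$.
With threshold $k$, the solver stops at time\footnote{\citet{cs} give this definition at the start of their Section~4. They later rewrite it with a left-inverse that equals $\infty$ when $k>\sup_t\pg_\theta(t)$. Read literally, that version makes $\kappa=\infty$ for every bounded predictor, so the solver never stops early and the guarantee is trivial. We use the first definition, which is the rule they deploy. Example~\ref{ex:counter} applies to both.}
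\[
  \pst_k(\theta)=\inf\{t\ge0\mid \pg_\theta(t)\le k\},\qquad \inf\emptyset=\infty.
\]

\subsection{Successful thresholds}
Say that $\theta$ \emph{succeeds at} $k$ if $g_\theta(\pst_k(\theta))\le\epsilon$.
As usual, we take this event to be measurable in $(\theta,k)$.
Lowering the threshold can only delay the stop, and a delay cannot increase the gap. Hence
\begin{equation}\label{eq:mono}
  \text{success at $k$ implies success at every smaller threshold.}
\end{equation}
A negative threshold is never reached, so every instance succeeds at every $k<0$.

For $\theta\sim\Q$ and $k\in[0,\infty]$, let
\[
  p(k)=\Prob[\theta\text{ succeeds at }k],\qquad
  p(k-)=\Prob[\theta\text{ succeeds at every }j<k].
\]
By~\eqref{eq:mono}, the second quantity is the left limit of the first.
We call $p$ \emph{left-continuous} if $p(k-)=p(k)$ for all $k\in[0,\infty]$.

\section{Calibrating the termination criterion}
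This section states and proves the guarantee.
The threshold~\eqref{eq:kappa} and the inequality~\eqref{eq:at} are those of \citet[Theorem~4.1]{cs}.

\begin{theorem}\label{thm:main}
Let $1\le n\le c$ be integers, and draw $\theta_1,\dots,\theta_{c+1}$ independently from $\Q$. With $\sup\emptyset=0$, put
\begin{equation}\label{eq:kappa}
  \kappa=\sup\{k\ge0\mid \text{at least $n$ of $\theta_1,\dots,\theta_c$ succeed at $k$}\}.
\end{equation}
Then
\begin{equation}\label{eq:below}
  \Prob[\theta_{c+1}\text{ succeeds at every }k<\kappa]\ge\frac{n}{c+1}.
\end{equation}
If $p$ is left-continuous, then
\begin{equation}\label{eq:at}
  \Prob\big[g_{\theta_{c+1}}(\pst_\kappa(\theta_{c+1}))\le\epsilon\big]\ge\frac{n}{c+1}.
\end{equation}
\end{theorem}

\begin{proof}
For rational $k$, let $S_k=\{i\in\{1,\dots,c+1\}\mid\theta_i\text{ succeeds at }k\}$.
By~\eqref{eq:mono} these finite sets are nested, so among those with at least $n$ elements (any $k<0$ gives one) there is a smallest, $G$.
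Permuting the instances permutes $G$ accordingly, so all indices are equally likely to lie in $G$, and
\[
  \Prob[c+1\in G]=\frac{\E[\#G]}{c+1}\ge\frac{n}{c+1}.
\]
Every rational $k<\kappa$ has $\#S_k\ge n$, by~\eqref{eq:mono} and~\eqref{eq:kappa}, and hence $G\subseteq S_k$.
Together with~\eqref{eq:mono}, this gives~\eqref{eq:below}.
Since $\kappa$ is independent of $\theta_{c+1}$, the left sides of~\eqref{eq:below} and~\eqref{eq:at} are $\E[p(\kappa-)]$ and $\E[p(\kappa)]$, which agree if $p$ is left-continuous.
\end{proof}

Rational thresholds serve only to make measurability evident: both $G$ and $\kappa$ are obtained from the sets $S_k$ by countable operations.
For a target error probability $\alpha\in[1/(c+1),1)$, one takes $n=\lceil(1-\alpha)(c+1)\rceil$.

\paragraph{Remark (when $p$ is left-continuous).}
The proof in \citet{cs} rests on the assertion that $\theta$ succeeds at $k$ exactly when $k\le Z(\theta)$, for a certain score $Z(\theta)\ge0$.
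Whenever that assertion holds, $p(k)=\Prob[Z(\theta)\ge k]$ is left-continuous, with or without ties, and Theorem~\ref{thm:main} gives their conclusion.

The theorem also applies where that assertion fails.
Suppose the solver is observed through finitely many callbacks, so that $g_\theta$ and $\pg_\theta$ are right-continuous step functions, and that it first holds an $\epsilon$-optimal solution at a time $t^\star(\theta)>0$.
Then $\theta$ succeeds at $k$ exactly when
\begin{equation}\label{eq:open}
  k<m(\theta),\qquad\text{where } m(\theta)=\min_{0\le t<t^\star(\theta)}\pg_\theta(t).
\end{equation}
The inequality is strict, so the supremum in~\eqref{eq:kappa} is never attained.
Still, $p(k)=\Prob[m(\theta)>k]$ is left-continuous provided $m(\theta)$ has no atoms.

\paragraph{Remark (comparison with earlier proofs).}
A proof through scores must construct the score, identify $\kappa$ with an order statistic, bound a rank in the presence of ties, and translate back.
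A proof through conformal risk control must define the pooled threshold, compare it with $\kappa$, and show that $n$ instances succeed at it.
Under~\eqref{eq:open} the last claim is false, so the losses must first be replaced by their one-sided limits.
The choice of $G$ replaces all of these constructions.
What remains is the averaging by symmetry and the passage to the endpoint $\kappa$, and both of the other routes need these as well.

\section{Sharpness of the guarantee}
The proof of Theorem~\ref{thm:main} is complete and uses nothing from this section.
Here we show that its hypothesis on $p$ is forced by the stopping rule, in two steps.
\begin{enumerate}
  \item \textbf{Necessity} (Section~\ref{sec:necessary}, Theorem~\ref{thm:necessary}): if $p$ is not left-continuous, then~\eqref{eq:at} fails for some $c$ and $n$.
  \item \textbf{Strict termination} (Section~\ref{sec:strict}, Theorem~\ref{thm:strict}): stopping when $\pg_\theta(t)<\kappa$ requires no hypothesis on $p$.
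\end{enumerate}

\subsection{Necessity of left-continuity}\label{sec:necessary}
\citet{cs} state~\eqref{eq:at} with no condition on $p$.
In that form it can fail even for a perfect predictor.

\begin{example}\label{ex:counter}
Let $\epsilon<1$, and let $\Q$ be concentrated on one instance with $z^\star=1$ and the following trajectory.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $0\le t<1$ & $1\le t<2$ & $t\ge2$\\
\midrule
$U(t)$ & $\infty$ & $2$ & $1$\\
$L(t)$ & $0$ & $0$ & $1$\\
$g(t)=\pg(t)$ & $\infty$ & $1$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Here $\pg=(U-L)/2$, which is the predictor of \citet[Section~4.2]{cs} when the network outputs zero.
We have $\pst_k=2$ for $0\le k<1$ and $\pst_k=1$ for $1\le k<\infty$, so the instance succeeds exactly when $k<1$.
Thus $\kappa=1$ for all $c$ and $n$, and the probability in~\eqref{eq:at} is zero.
The faulty step in the original proof is its equation~(2), which asserts that $\min_{s\le t}\pg(s)\ge k$ if and only if $\pst_k\ge t$.
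This fails here for $k=1$ and $t=3/2$.
\end{example}

Every failure of left-continuity has a similar effect.

\begin{theorem}\label{thm:necessary}
Fix $\Q$, the solver, the predictor and $\epsilon$.
Inequality~\eqref{eq:at} holds for all $1\le n\le c$ if and only if $p$ is left-continuous.
\end{theorem}

\begin{proof}
Sufficiency is part of Theorem~\ref{thm:main}.
For necessity, suppose $p(z)<r<p(z-)$ for some $z\in[0,\infty]$ and some $r$.
Take $n=\lceil rc\rceil$, which lies in $\{1,\dots,c\}$ because $0<r<1$, and let $c\to\infty$.
By the law of large numbers, with probability tending to one, at least $n$ calibration instances succeed at every $k<z$ while fewer than $n$ succeed at $z$.
On that event the set in~\eqref{eq:kappa} is $[0,z)$, so $\kappa=z$.
The left side of~\eqref{eq:at}, which equals $\E[p(\kappa)]$, therefore tends to $p(z)$.
The right side tends to $r>p(z)$.
\end{proof}

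\subsection{Strict termination}\label{sec:strict}
A user may not know whether $p$ is left-continuous.
It is enough to keep the threshold~\eqref{eq:kappa} and to stop the new instance at
\[
  \pst^{<}_\kappa(\theta)=\inf\{t\ge0\mid\pg_\theta(t)<\kappa\}.
\]
We need only that $g_\theta$ be right-continuous, which says that a solution counts from the moment it is found.

\begin{theorem}\label{thm:strict}
In the setting of Theorem~\ref{thm:main}, suppose that each $g_\theta$ is right-continuous.
For every distribution and every predictor,
\[
  \Prob\big[g_{\theta_{c+1}}(\pst^{<}_\kappa(\theta_{c+1}))\le\epsilon\big]\ge\frac{n}{c+1}.
\]
\end{theorem}

\begin{proof}
We show that this event is the one in~\eqref{eq:below}.
Write $\theta=\theta_{c+1}$, and suppose that $\theta$ succeeds at every $k<\kappa$.
If $\pg_\theta(t)<\kappa$, then $k=\pg_\theta(t)$ satisfies $\pst_k(\theta)\le t$, so $g_\theta(t)\le g_\theta(\pst_k(\theta))\le\epsilon$.
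Right-continuity extends this bound to the infimum of such times $t$.
If there are no such times, the gap at termination is $g_\theta(\infty)=0$.
The reverse inclusion holds because $\pst^{<}_\kappa(\theta)\le\pst_k(\theta)$ for all $k<\kappa$.
\end{proof}

\section{Conclusion}
The early stopping guarantee follows from one observation: the sets of successful instances are nested, so there is a smallest one with at least $n$ elements.
This yields the bound $n/(c+1)$ for the rule of \citet{cs} under the exact condition for their statement to be true.
For the strict rule it yields the same bound for every distribution and predictor.

\paragraph{Limitations.}
The unconditional form of~\eqref{eq:at} is false, so what we prove is its sharp correction.
The argument removes constructions from the standard proofs but relies on the same symmetry principle.
Like the original theorem, it bounds a probability averaged over the calibration set and says nothing about running time.
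We have not examined whether atoms occur in the experiments of \citet{cs}, and Example~\ref{ex:counter} makes no claim about their measurements.

\begin{thebibliography}{99}

\bibitem[Angelopoulos(2026)]{ang26}
Angelopoulos, A.~N. Conformal risk control for non-monotonic losses, 2026. arXiv:2602.20151.

\bibitem[Angelopoulos et~al.(2024)]{crc}
Angelopoulos, A.~N., Bates, S., Fisch, A., Lei, L., and Schuster, T. Conformal risk control. In \emph{International Conference on Learning Representations}, 2024. arXiv:2208.02814.

\bibitem[Bai and Ramdas(2026)]{bai}
Bai, T. and Ramdas, A. A uniform improvement to conformal risk control via a generalization of e-closure, 2026. arXiv:2610.35821.

\bibitem[Barber et~al.(2021)]{barber}
Barber, R.~F., Cand\`es, E.~J., Ramdas, A., and Tibshirani, R.~J. Predictive inference with the jackknife+. \emph{Annals of Statistics}, 49(1):486--507, 2021.

\bibitem[Clarke and Stellato(2026)]{cs}
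Clarke, S. and Stellato, B. Conformal prediction for early stopping in mixed integer optimization, 2026. arXiv:2602.01476, version dated June 1, 2026.

\bibitem[Feldman et~al.(2026)]{feldman}
Feldman, B., Giesecke, K., and Weber, S. A complete characterization of risk functionals for conformal risk control, 2026. arXiv:2612.14483.

\bibitem[Gupta et~al.(2019)]{gupta}
Gupta, C., Kuchibhotla, A.~K., and Ramdas, A. Nested conformal prediction and quantile out-of-bag ensemble methods, 2019. arXiv:1910.10562.

\bibitem[Harrison(2012)]{harrison}
Harrison, M.~T. Conservative hypothesis tests and confidence intervals using importance sampling. \emph{Biometrika}, 99(1):57--69, 2012.

\bibitem[Jazbec et~al.(2024)]{jazbec}
Jazbec, M., Timans, A., Had\v{z}i Veljkovi\'c, T., Sakmann, K., Zhang, D., Naesseth, C.~A., and Nalisnick, E. Fast yet safe: Early-exiting with risk control, 2024. arXiv:2405.20915.

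\bibitem[Land and Doig(1960)]{land}
Land, A.~H. and Doig, A.~G. An automatic method of solving discrete programming problems. \emph{Econometrica}, 28(3):497--520, 1960.

\bibitem[Papadopoulos et~al.(2002)]{papadopoulos}
Papadopoulos, H., Proedrou, K., Vovk, V., and Gammerman, A. Inductive confidence machines for regression. In \emph{European Conference on Machine Learning}, pp.\ 345--356, 2002.

\bibitem[Ringel et~al.(2024)]{ringel}
Ringel, L., Cohen, R., Freedman, D., Elad, M., and Romano, Y. Early time classification with accumulated accuracy gap control, 2024. arXiv:2402.00857.

\bibitem[Vovk et~al.(2005)]{vovk}
Vovk, V., Gammerman, A., and Shafer, G. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Xie et~al.(2026)]{xie}
Xie, Y., Wang, T., Mallick, S., Sun, Y., Noarov, G., Yu, M., Mallick, T., and Dobriban, E. Statistical early stopping for reasoning models, 2026. arXiv:2602.13935.

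\end{thebibliography}
\end{document}
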